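# RANDOMIZATION OF PRESENCE–ABSENCE MATRICES BY SWAPS IN SELECTED ROWS AND COLUMNS: A SHARP LOCAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

*Abstract.* The trial-swap method converges to the uniform distribution on m × n presence–absence matrices with fixed totals, and its worst-case spectral gap has recently been determined. We strengthen the gap inequality to a local one, with the same optimal constant and for all feasible totals: the variance explained by any chosen rows and columns is controlled by the swaps that meet them. Trials may therefore be confined to the rows and columns on which a statistic depends. For m, n ≥ 3, these converge to their exact null distribution from every starting matrix. From a uniformly distributed start, a statistic of k species needs fewer than kmn²/2 trials per effectively independent value, against about m²n²/4 for the ordinary method in the worst case. Among rules that select submatrices with fixed probabilities, independent of the totals, our rule is exactly optimal in the worst case. For statistics of an arbitrary set of cells, a suitable choice of rows and columns is optimal within a constant factor.

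## INTRODUCTION

Many null-model tests compare an observed presence–absence matrix with random matrices having the same row and column totals. Miklós and Podani (2004) showed that swapping produces these matrices with equal probability if unsuccessful trials are counted as steps. They gave no rate of convergence.

Kannan et al. (1999) had conjectured a polynomial rate for all totals. This was first proved for special classes, such as half-regular and P-stable totals (Miklós et al. 2013, Erdős et al. 2022). Fu et al. (2026) settled the general case by showing that the spectral gap of the trial swap is at least 2/K₀, where

$$K_0=\binom m2\binom n2$$

is the number of 2 × 2 submatrices. (They state the bound 1/K₀ for the lazy version.) Equality holds for some totals, so the constant cannot be improved.

Both the convergence theorem and the gap theorem use all K₀ submatrices. Yet a measure of association between two species depends on only two rows, and most trials touch neither of them. It is not clear that those trials can be omitted, because the column totals tie every row to the others. Nor can a spectral gap justify omitting them: the resulting process may be reducible, or irreducible with an exponentially small gap.

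We show that they can be omitted nonetheless. Our main result, Theorem 1, is an inequality for an arbitrary set of rows and columns. The theorem of Fu et al. is the special case in which all rows are chosen. We deduce equidistribution and an error bound for the restricted process (Theorem 2), and then determine the best fixed rule for selecting submatrices (Theorem 3).

The proof builds on the three-row inequality of Fu et al., and on the summation over triples that they adapted from Caputo (2008). The new step is an estimate that uses only the triples containing one given row. We also use the classical device of solving a Poisson equation, and the martingale method of Lu and Yau (1993). For permutation matrices, swapping through one row is the star-transposition shuffle of Flatto et al. (1985). Proofs are given in the Appendices.

## SWAPPING IN FOCAL ROWS AND COLUMNS

Let m, n ≥ 3, and let Ω be the set of m × n matrices of 0's and 1's with given feasible totals. Expectations, variances and inner products refer to the uniform distribution on Ω.

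A *line* is a row or a column. Let F be a nonempty set of lines, called *focal*, and let X_F denote the entries of X in these lines. A 2 × 2 submatrix, or a swap in it, *meets* F if one of its four lines is focal. If F consists of a rows and b columns, the number of such submatrices is

$$K(F)=\binom m2\binom n2-\binom{m-a}2\binom{n-b}2 .$$

For a real function f on Ω, put

$$W_F(f)=\frac1{|\Omega|}\sum_{\{X,Y\}}\bigl(f(X)-f(Y)\bigr)^2,$$

where the sum runs over unordered pairs of matrices that differ by one swap meeting F.

**Theorem 1.** *For all feasible totals, every set F of lines, and every function f on Ω,*

$$\operatorname{Var}\bigl(\mathbb E[f\mid X_F]\bigr)\le \tfrac12\,W_F(f). \tag{1}$$

*For no m, n and F can the constant 1/2 be replaced by a smaller one valid for all totals.*

The function f may depend on the whole matrix. Swaps that miss F do not appear on the right, however strongly they change f.

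The *focal trial swap* is the following process. In each step, choose uniformly one of the K(F) submatrices meeting F. Swap it if it is a checkerboard unit, and otherwise leave the matrix unchanged. For a statistic φ, write φ̄_t for its mean over t successive matrices of the process.

**Theorem 2.** *For all feasible totals, the focal trial swap has the following properties.*

*(a) From every starting matrix, the distribution of X_F converges to its distribution under uniform sampling from Ω.*

*(b) Suppose that some focal line contains no entry that is constant on Ω. Then the distribution of the whole matrix converges to the uniform one from every start.*

*(c) If φ depends only on X_F and the starting matrix is uniformly distributed, then for every t ≥ 1,*

$$\operatorname{Var}(\bar\varphi_t)\le \frac{K(F)}{t}\operatorname{Var}(\varphi). \tag{2}$$

Thus t trials estimate the null expectation at least as precisely as t/K(F) independent matrices. Under the null hypothesis, the observed matrix is itself a uniform start.

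The bound also applies to most individual starts. If φ is the indicator of a tail event, then φ̄_t estimates a P value. By (2) and Markov's inequality, its mean squared error is at most K(F)/(4δt) for all but a fraction δ of the starting matrices.

We illustrate the process on the five matrices discussed by Miklós and Podani (2004), shown in Table 1.

TABLE 1. The matrices with row and column totals (1, 2, 1).

| A | B | C | D | E |
|---|---|---|---|---|
| 0 1 0 | 0 1 0 | 1 0 0 | 0 1 0 | 0 0 1 |
| 1 0 1 | 1 1 0 | 0 1 1 | 0 1 1 | 1 1 0 |
| 0 1 0 | 0 0 1 | 0 1 0 | 1 0 0 | 0 1 0 |

If the first row is focal, the possible transitions are A–C, A–E, C–E, B–E and C–D. Each has probability 1/6 in both directions, and the limit is uniform.

One might try to go further for a statistic of the upper left cell, by using only the submatrices that contain this cell. This fails: matrix B can then never be left, although the cell equals 1 with null probability 1/5. So Theorems 1 and 2 do not extend from lines to single cells.

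## THE BEST RULE FOR SELECTING SUBMATRICES

A *fixed rule* is a probability distribution p on the K₀ positions of 2 × 2 submatrices. Each trial selects position Q with probability p(Q), whatever the totals and the current matrix. For a nonconstant statistic φ and a uniform start, define its *cost* by

$$\tau_p(\varphi)=1+\lim_{t\to\infty}\frac{t\operatorname{Var}(\bar\varphi_t)}{\operatorname{Var}(\varphi)} .$$

Apart from the added 1, this is the asymptotic number of trials per effectively independent value. It may be infinite.

For a nonempty set Z of cells, let T(p, Z) be the supremum of the cost over all feasible totals and all nonconstant statistics depending only on the cells of Z. Let κ(Z) be the minimum of K(F) over the sets F of lines that cover Z.

**Theorem 3.** *(a) If Z consists of all cells in a set F of lines, then for every fixed rule,*

$$T(p,Z)=\frac1{\min\{p(Q): Q\text{ meets }F\}} .$$

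*Hence the focal trial swap is the unique optimal fixed rule, and its worst-case cost is K(F).*

*(b) For every nonempty set Z of cells,*

$$\frac{\kappa(Z)}{300}\le \inf_p T(p,Z)\le \kappa(Z).$$

For one species, part (a) gives a gain over the ordinary trial swap by the factor m/2. For two species the factor is about m/4. Table 2 gives the values for the two matrix sizes studied by Miklós and Podani (2004).

TABLE 2. Worst-case cost, in trials, of a statistic of two species. The values refer to the matrix sizes, not to the observed totals.

| Size | Ordinary trial swap | Focal trial swap |
|---|---|---|
| 56 × 28 (Vanuatu) | 582 120 | 41 202 |
| 118 × 80 (Sashegy) | 21 813 480 | 736 280 |

## A NEARLY NESTED EXAMPLE

The following example shows that (2) cannot be deduced from the spectral gap of the focal process, even when that process is irreducible. Totals of this kind were studied by Erdős et al. (2021).

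Let G be the n × n matrix with G_{ij} = 1 exactly when j ≤ i. Take the totals obtained by changing G_{n1} to 0. Arrange the lines in the order

column 1, row 1, column 2, row 2, …, column n, row n.

For each cell in which a matrix X differs from G, draw an arc from the earlier of its two lines to the later. The totals hold exactly when the arcs form a unit flow from column 1 to row n. There are no directed cycles, so this flow is a single path, and its steps have odd lengths. Thus Ω corresponds to the compositions of 2n − 1 into odd parts, and |Ω| is the Fibonacci number Fib(2n − 1).

Let row 1 alone be focal. Its single 1 can lie in any column, so the process is irreducible by Theorem 2(b).

The event X_{nn} = 0 says that the last step has length 1. Its probability Fib(2n − 2)/Fib(2n − 1) lies between 1/2 and 2/3, so Var(X_{nn}) ≥ 2/9. A focal swap can change this entry only if the single 1 of row 1 and the single 0 of row n lie in the same column. Exactly n matrices have this property. With X_{nn} as a test function, the spectral gap is therefore at most

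$$\frac{9n}{4\,\mathrm{Fib}(2n-1)} .$$

The whole matrix takes exponentially long to mix. Nevertheless, every statistic of row 1 has cost less than n³/2.

## CONCLUDING REMARKS

A test concerning a few species or sites requires only the swaps that involve them, whatever the totals. The same is true of the two-row trades of the Curveball algorithm (Strona et al. 2014). If k rows are focal, and trades are chosen uniformly among the row pairs containing a focal row, then (2) holds with 2km in place of K(F) (Appendix B).

The results have three limits. For a statistic of the whole matrix, our bound coincides with that of Fu et al. (2026). From a prescribed starting matrix, we prove convergence of the focal process but no rate. Finally, Theorem 3 does not cover selection rules that adapt to the totals or to the current matrix.

## APPENDIX A

### Proof of Theorem 1

The facts and lemmas below hold for all matrices with at least two rows and two columns.

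For a pair e of rows, let 𝔼_e be conditional expectation given all rows outside e. Then R_e = I − 𝔼_e is an orthogonal projection. Put H = Σ_e R_e. Swaps connect Ω (Ryser 1957), so the kernel of H consists of the constants. Hence H is invertible on the functions of mean zero.

We use three known facts.

**Fact 1** (Fu et al. 2026, proof of Lemma 4.1). If e and e′ are disjoint, then ⟨R_e w, R_{e′} w⟩ ≥ 0 for every function w.

Indeed, the two resamplings are independent once the other rows and the column sums within each pair are given. The projections therefore commute, and their product is a projection.

**Fact 2** (Fu et al. 2026, Theorem 5.1). For matrices with three rows and any feasible totals, every function f satisfies

$$\sum_{i=1}^3\operatorname{Var}\bigl(\mathbb E[f\mid \text{row } i]\bigr)\le 2\operatorname{Var}(f).$$

Apply this with all rows except i, k, l fixed. It says that M = R_{ik} + R_{il} + R_{kl} has no eigenvalue in (0, 1). Hence ‖Mw‖² ≥ ⟨w, Mw⟩. Cancelling the squared terms gives

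$$\langle R_{ik}w,R_{il}w\rangle+\langle R_{ik}w,R_{kl}w\rangle+\langle R_{il}w,R_{kl}w\rangle\ge0. \tag{A1}$$

**Fact 3** (see also Fu et al. 2026, Lemma 3.1). For every f,

$$\|R_ef\|^2\le\frac1{2|\Omega|}\sum_{\{X,Y\}}\bigl(f(X)-f(Y)\bigr)^2, \tag{A2}$$

where the sum runs over pairs differing by a swap in the two rows of e.

To see this, fix the other rows, and let d be the number of columns in which the two rows differ. The possible configurations and their swaps form a Johnson graph on the subsets of a fixed size of a d-set. Unless this graph is a single vertex, its smallest positive Laplacian eigenvalue is d ≥ 2 (Diaconis and Shahshahani 1987). Summing over the values of the other rows gives (A2).

Now fix a row i, and put S = Σ_{k≠i} R_{ik}.

**Lemma 1.** *For every function w,*

$$2\langle Sw,Hw\rangle\ge\|Sw\|^2+\langle w,Sw\rangle .$$

*Proof.* Write w_e = R_e w. With k and l ranging over the rows other than i, put

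$$V=\sum_k\|w_{ik}\|^2,\qquad U=\sum_{k<l}\langle w_{ik},w_{il}\rangle .$$

Then ⟨w, Sw⟩ = V and ‖Sw‖² = V + 2U. Furthermore,

$$\langle Sw,(H-S)w\rangle=\sum_k\sum_{e\not\ni i}\langle w_{ik},w_e\rangle .$$

The terms with k ∉ e are nonnegative by Fact 1. By (A1), the remaining terms satisfy

$$\sum_{k<l}\bigl(\langle w_{ik},w_{kl}\rangle+\langle w_{il},w_{kl}\rangle\bigr)\ge -U .$$

Hence ⟨Sw, Hw⟩ ≥ V + U. Doubling both sides gives the assertion. ∎

**Lemma 2.** *For every function f,*

$$\operatorname{Var}\bigl(\mathbb E[f\mid\text{row }i]\bigr)\le\sum_{k\ne i}\|R_{ik}f\|^2 .$$

*Proof.* We may assume that f has mean zero, and write f = Hw. Let Π be conditional expectation given row i. If i ∉ e, then Π𝔼_e = Π, so ΠR_e = 0. Consequently Πf = ΠSw. By Lemma 1,

$$\|\Pi f\|^2\le\|Sw\|^2\le 2\langle Sw,f\rangle-\langle w,Sw\rangle
=\langle f,Sf\rangle-\langle f-w,S(f-w)\rangle .$$

Since S is positive semidefinite, the right side is at most ⟨f, Sf⟩ = Σ_{k≠i} ‖R_{ik}f‖². ∎

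*Proof of Theorem 1.* List the focal lines as L₁, …, L_q, and let f_s be the conditional expectation of f given the first s of them. Martingale differences are orthogonal, so

$$\operatorname{Var}\bigl(\mathbb E[f\mid X_F]\bigr)=\sum_{s=1}^q\|f_s-f_{s-1}\|^2. \tag{A3}$$

Condition on the entries of L₁, …, L_{s−1}, and delete these lines. The remaining matrix is uniformly distributed among the matrices with its own totals. If it has fewer than two rows or fewer than two columns, it is determined by these totals and contributes nothing. Otherwise apply Lemma 2 and (A2) to its line L_s, transposing if L_s is a column. Averaging over the conditioning gives

$$\|f_s-f_{s-1}\|^2\le\frac1{2|\Omega|}\sum_{\{X,Y\}}\bigl(f(X)-f(Y)\bigr)^2 .$$

Here the sum runs over the swaps that meet L_s and none of L₁, …, L_{s−1}. Every swap meeting F occurs for exactly one s, so (1) follows.

For sharpness, choose a position Q meeting F. Give its four lines total 1 and all other lines total 0. Then Ω consists of two matrices, which are distinguished by X_F. For the indicator of one of them, both sides of (1) equal 1/4. ∎

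## APPENDIX B

### Proof of Theorem 2

*Part (a).* The transition matrix is symmetric. A focal line has at least three entries, two of which are equal, so from every matrix some trial fails. The process therefore converges to the uniform distribution on the communicating class of its start.

Let f be the indicator of this class. Then W_F(f) = 0, so 𝔼[f | X_F] is constant by Theorem 1. Thus membership of the class is independent of X_F, and X_F has the same distribution on the class as on Ω.

*Part (b).* By transposition, we may assume that the line in question is row i. By Ryser's theorem, it suffices to reproduce an arbitrary swap by swaps involving row i.

Let the swap use rows k, l ≠ i and columns j, j′. We describe each row by its entries in these two columns, and we may suppose that row k reads 10 and row l reads 01.

If row i reads 10, swap it with row l and then with row k, both times in columns j, j′. This restores row i and performs the required swap. The case 01 is symmetric. Exchanging 0's and 1's reduces the case 11 to the case 00, so suppose that row i reads 00.

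*Case 1: in some column h, row i has a 1 and row k or row l has a 0.* By symmetry, let row k have the 0. Perform the swaps

1. in rows i, k and columns j, h;
2. in rows i, l and columns j, j′;
3. in rows i, k and columns j′, h.

Each is possible at its turn. Together they restore row i and column h, and perform the required swap.

*Case 2: rows k and l both have a 1 wherever row i does.* The entry (i, j) equals 1 in some matrix of Ω. By part (a), applied with row i alone as the focal set, a sequence of swaps involving row i makes this entry equal to 1.

Follow this sequence until the condition of Case 2 first fails. It must fail, since row l has a 0 in column j. None of the swaps made so far involves row k or row l, because while the condition holds, row i forms no checkerboard unit with either. The last swap puts only one new 1 into row i, so this row does not now read 11.

One of the constructions above therefore performs the required swap and changes nothing else. Finally, undo the preliminary swaps in reverse order. This is possible because they avoid rows k and l.

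The process is thus irreducible, and it is aperiodic as shown in part (a).

*Part (c).* We treat any fixed rule p for which p_F = min{p(Q): Q meets F} is positive. Let P be its transition matrix, and put

$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac1{|\Omega|}\sum_{\{X,Y\}}p(Q_{XY})\bigl(f(X)-f(Y)\bigr)^2 .$$

The sum runs over all swaps, and Q_{XY} is the position of the swap. Clearly 𝓔(f) ≥ p_F W_F(f).

Let φ be a function of X_F with mean zero. By the Cauchy–Schwarz inequality and Theorem 1, every f satisfies

$$\langle\varphi,f\rangle^2\le\operatorname{Var}(\varphi)\operatorname{Var}\bigl(\mathbb E[f\mid X_F]\bigr)\le\frac{\operatorname{Var}(\varphi)}{2p_F}\,\mathcal E(f). \tag{B1}$$

The remaining calculation is standard for reversible chains (Kipnis and Varadhan 1986). Write φ = Σ_λ φ_λ, where φ_λ is the component in the eigenspace of P with eigenvalue λ. Taking f = φ₁ in (B1) shows that φ₁ = 0. Taking f = Σ_{λ<1} φ_λ/(1 − λ) then gives

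$$\sum_{\lambda<1}\frac{\|\varphi_\lambda\|^2}{1-\lambda}\le\frac{\operatorname{Var}(\varphi)}{2p_F}. \tag{B2}$$

From a uniform start,

$$\operatorname{Var}(\bar\varphi_t)=\frac1{t^2}\sum_\lambda\|\varphi_\lambda\|^2\Bigl(t+2\sum_{s=1}^{t-1}(t-s)\lambda^s\Bigr). \tag{B3}$$

For 0 ≤ λ < 1, the bracket is at most t(1 + λ)/(1 − λ). For −1 ≤ λ < 0 it is at most t, because the inner sum alternates with decreasing absolute values and begins with a negative term. In both cases it is at most 2t/(1 − λ). By (B2),

$$\operatorname{Var}(\bar\varphi_t)\le\frac{\operatorname{Var}(\varphi)}{p_F\,t}.$$

For the focal trial swap p_F = 1/K(F), which gives (2). ∎

*Trades.* Suppose that F consists of k rows. Using Lemma 2 in (A3), without (A2), gives

$$\operatorname{Var}\bigl(\mathbb E[f\mid X_F]\bigr)\le\sum_{e\cap F\ne\emptyset}\|R_ef\|^2 .$$

A trade in the pair e has transition operator 𝔼_e. The Dirichlet form of the focal trade process is therefore the average of the terms on the right, and there are fewer than km of them. Hence (B1) holds with km in place of 1/(2p_F), and the same calculation gives (2) with 2km in place of K(F).

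## APPENDIX C

### Proof of Theorem 3

For any fixed rule, (B3) gives

$$\tau_p(\varphi)=\frac2{\operatorname{Var}(\varphi)}\sum_\lambda\frac{\|\varphi_\lambda\|^2}{1-\lambda},$$

where φ has been centered and the value is infinite if φ₁ ≠ 0. By the Cauchy–Schwarz inequality, every f with Cov(φ, f) ≠ 0 then satisfies

$$\tau_p(\varphi)\ge\frac{2\operatorname{Cov}(\varphi,f)^2}{\operatorname{Var}(\varphi)\,\mathcal E(f)}. \tag{C1}$$

*Part (a).* Inequality (B2) gives T(p, Z) ≤ 1/p_F.

Conversely, let Q meet F, and take the two-matrix example at the end of Appendix A. A focal entry of Q, once centered, is an eigenfunction with eigenvalue 1 − 2p(Q). Its cost is 1/p(Q), which proves the formula.

Finally, p_F ≤ 1/K(F), with equality only for the focal trial swap.

*Part (b).* The upper bound follows from part (a), applied to a cover F with K(F) = κ(Z).

For the lower bound, fix a rule p with T = T(p, Z) finite, and let (i, j) ∈ Z. Choose distinct rows k, k′ ≠ i and distinct columns l, l′ ≠ j. Give rows i, k, k′ the totals 1, 2, 1, do the same for columns j, l, l′, and give all other lines total 0. Then Ω is a copy of Table 1.

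The entry φ = X_{ij} is the indicator of matrix C. Let f be the indicator of matrix B. Then Var(φ) = 4/25 and Cov(φ, f) = −1/25. Matrix B has exactly three checkerboard units, so 𝓔(f) = s/5, where

$$s=p(\{i,k'\}\times\{l,l'\})+p(\{k,k'\}\times\{j,l'\})+p(\{k,k'\}\times\{l,l'\}).$$

Inequality (C1) now gives s ≥ 1/(10T).

Let ρ_i be the probability that the selected submatrix uses row i, and σ_j the probability that it uses column j. Then Σρ_i = Σσ_j = 2. The numbers of positions using a given row and a given column are, respectively,

$$K_r=(m-1)\binom n2,\qquad K_c=(n-1)\binom m2 .$$

Average the inequality s ≥ 1/(10T) over k, k′, l, l′. The three positions in s are uniformly distributed over sets of sizes

$$(m-1)\binom{n-1}2,\qquad (n-1)\binom{m-1}2,\qquad \binom{m-1}2\binom{n-1}2 .$$

Since m, n ≥ 3, these sizes are at least K_r/3, K_c/3 and K₀/9. Therefore

$$\frac1{10T}\le\frac{3\rho_i}{K_r}+\frac{3\sigma_j}{K_c}+\frac9{K_0}\qquad\text{for all }(i,j)\in Z .$$

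Put

$$\xi_i=10T\Bigl(\frac{3\rho_i}{K_r}+\frac9{K_0}\Bigr),\qquad \eta_j=\frac{30T\sigma_j}{K_c},$$

so that ξ_i + η_j ≥ 1 for every (i, j) ∈ Z.

We round this fractional cover in the usual way. Choose θ uniformly in (0, 1), and let F consist of the rows with ξ_i ≥ θ and the columns with η_j ≥ 1 − θ. This set always covers Z. Using mK_r = 2K₀, we find that the expected value of K(F) is at most

$$K_r\sum_i\xi_i+K_c\sum_j\eta_j=10T(6+18)+60T=300T .$$

Hence κ(Z) ≤ 300T. ∎

## LITERATURE CITED

Caputo, P. 2008. On the spectral gap of the Kac walk and other binary collision processes. ALEA 4:205–222.

Diaconis, P., and M. Shahshahani. 1987. Time to reach stationarity in the Bernoulli–Laplace diffusion model. SIAM Journal on Mathematical Analysis 18:208–218.

Erdős, P. L., C. Greenhill, T. R. Mezei, I. Miklós, D. Soltész, and L. Soukup. 2022. The mixing time of switch Markov chains: a unified approach. European Journal of Combinatorics 99:103421.

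Erdős, P. L., E. Győri, T. R. Mezei, I. Miklós, and D. Soltész. 2021. Half-graphs, other non-stable degree sequences, and the switch Markov chain. Electronic Journal of Combinatorics 28(3):P3.7.

Flatto, L., A. M. Odlyzko, and D. B. Wales. 1985. Random shuffles and group representations. Annals of Probability 13:154–178.

Fu, W., Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

Kannan, R., P. Tetali, and S. Vempala. 1999. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. Random Structures and Algorithms 14:293–308.

Kipnis, C., and S. R. S. Varadhan. 1986. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Communications in Mathematical Physics 104:1–19.

Lu, S. L., and H.-T. Yau. 1993. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. Communications in Mathematical Physics 156:399–433.

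Miklós, I., P. L. Erdős, and L. Soukup. 2013. Towards random uniform sampling of bipartite graphs with given degree sequence. Electronic Journal of Combinatorics 20(1):P16.

Miklós, I., and J. Podani. 2004. Randomization of presence–absence matrices: comments and new algorithms. Ecology 85:86–92.

Ryser, H. J. 1957. Combinatorial properties of matrices of zeros and ones. Canadian Journal of Mathematics 9:371–377.

Strona, G., D. Nappo, F. Boccacci, S. Fattorini, and J. San-Miguel-Ayanz. 2014. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. Nature Communications 5:4114.
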